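# One Item at a Time? A Sharp Factor of Two for Adaptive Estimation under a Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst who pays for each query about each data point can interleave queries across data points, return to old ones, and redesign the experiment after every answer. We determine how much this freedom can be worth for estimating a linear functional over a convex model. For any system of finite-answer queries and costs, one two-point quantity, a cost-tilted Hellinger modulus, gives the finite-sample minimax error up to universal constants. The upper bound is attained by applying one fixed querying policy to every item and averaging a fixed score. This procedure matches any fully adaptive procedure with budget $B$ and confidence $1-\delta$ when given budget $(2+o(1))B$ plus the cost of one item, as $\delta\to0$. The constant $2$ cannot be improved. As a consequence, full interaction saves at most a constant factor of users for these problems under local differential privacy, uniformly over all privacy levels, and likewise under communication constraints.

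## 1 Introduction

In many estimation problems a data point is revealed gradually, and at a price. A model's answer may be checked by a cheap annotator, then by a second one, and finally by an expert. A user in a private protocol may be asked several randomized questions. The target is often a population average, such as an accuracy or a prevalence.

Two kinds of adaptivity are available. Adaptivity *within an item* uses that item's earlier answers to choose its next query. Adaptivity *across items* uses everything seen so far, as in a pilot study, a bandit allocation rule or a multi-round protocol. The second kind requires coordination between items, and it makes lower bounds difficult. Its value has so far been analyzed for particular query models or restricted forms of interaction. We ask the general question:

> *For arbitrary queries and costs, what is the smallest worst-case error attainable with a given budget, and how much budget can adaptivity across items save?*

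We answer both parts for linear functionals over convex models. The results are the following.

- **A characterization.** We define a modulus $\omega$ that involves only a single item. The minimax error at confidence $1-\delta$ lies between two explicit values of $\omega/2$ (Theorem 4.2). The minimax root mean squared error is within a factor $6$ of $\omega(1/B)$ once the budget covers six items (Theorem 4.3). No smoothness, dimension or identifiability condition is needed.
- **A lower bound for arbitrary interleaving.** A cost-tilted Hellinger affinity tensorizes across items without loss, even when items are revisited in any order (Theorem 4.1).
- **The worst-case value of adaptivity.** Apart from the cost of one item, adaptivity across items saves at most a factor $\kappa_\delta$ of the budget, where $\kappa_\delta\to2$ as $\delta\to0$ (Corollary 4.1). Models with four item types and three binary queries show that $2$ is sharp (Theorem 4.4).
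- **Privacy and communication.** One-round protocols match fully interactive ones up to the factor $\kappa_\delta$, at every privacy level and for every number of bits per user (Corollary 5.1).

### 1.1 Related Work

Three lines of work are closest. The first treats a *fixed* observation scheme. Donoho and Liu (1991) related minimax rates for linear functionals to the Hellinger modulus. Juditsky and Nemirovski (2009) proved a finite-sample version with affine estimators, and Polyanskiy and Wu (2019) obtained universal constants for squared error. Our score construction is the saddle-point argument of Juditsky and Nemirovski with cost weights inserted. We show that essentially their constant survives when the competitor may also design the experiment adaptively.

The second line concerns costly adaptive queries. Lee and Valiant (2021) determined the complexity of estimating the fraction of positive coins in a population, and their lower bound reduces fully adaptive algorithms to single-coin ones. Wang et al. (2022) treated several functionals of an infinite-armed bandit. Tao (2026) showed that outcome feedback has no minimax value in a budgeted sampling model with a symmetry condition. Our results cover every finite-answer query system and identify the sharp constant.

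The third line concerns information constraints. Rohde and Steinberger (2020) found locally private rates for linear functionals under sequential interaction, with constants that depend on the privacy level. Joseph et al. (2019) and Duchi and Rogers (2019) proved lower bounds under full interaction. For tests between convex hypotheses, the bounds of Joseph et al. match when the privacy parameter is bounded. Kazemi, Pensia and Jog (2025) showed that *sequential* interaction does not help in testing two simple hypotheses. To our knowledge, no earlier result covers full interaction, all convex models and all privacy levels together. Appendix D credits further related ideas.

### 1.2 Notation

Logarithms are natural. The Hellinger affinity of two probability measures is $\mathrm{Aff}(P,Q)=\int\sqrt{dP\,dQ}$. We write $x_+=\max\{x,0\}$ and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

### 1.3 Organization

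Section 2 defines the query model. Section 3 introduces the modulus and the estimator, Section 4 states the guarantees, and Section 5 applies them. Section 6 discusses their limits. Proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Data Setup

There is an unlimited supply of independent, identically distributed items. The *history* of an item is the list $h=(a_1,y_1,\dots,a_k,y_k)$ of its queries and answers. A fresh item has history $\emptyset$. Let $\mathcal H$ be the set of histories.

At history $h$, a set $\mathcal A(h)$ of queries is allowed, with $\mathcal A(\emptyset)$ nonempty. This set may be infinite, but each query has finitely many possible answers. Appending query $a$ and answer $y$ gives the history $hay$.

Each query has a known nonnegative cost, which may depend on $h$. The first query to an item costs at least $1$. The total cost of a history is $c(h)$, and we assume $c(h)\le\bar c<\infty$. This cap is no restriction on a procedure with budget $B\ge1$, because queries that take an item above $B$ can be deleted.

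Under the parameter $\theta\in\Theta$, let $p_\theta(h)$ be the probability that an item gives the answers in $h$ when asked the queries in $h$. Thus
$$p_\theta(\emptyset)=1,\qquad \sum_y p_\theta(hay)=p_\theta(h)\quad\text{for } a\in\mathcal A(h).$$
The target is a real number $T(\theta)$.

**Assumption 2.1 (Convex model, linear target).** The set $\Theta$ is a compact convex subset of a topological vector space. The maps $\theta\mapsto T(\theta)$ and $\theta\mapsto p_\theta(h)$, for $h\in\mathcal H$, are continuous and affine.

Typically $\theta$ is the law of a hidden variable $Z$ that describes the item, and $T(\theta)=\mathbb E_\theta\,t(Z)$ for some function $t$. Both maps are then automatically affine.

### 2.2 Acquisition Framework

A *fully adaptive procedure with budget $B$* draws a random seed, independent of the items, and then follows a finite decision tree determined by the seed. Each internal node selects an item, old or new, and a query allowed at that item's history. Each leaf reports an estimate $\hat T$ and satisfies $\sum_i c(h_i)\le B$, where $h_i$ is the history of item $i$. Given the seed, a node is reached with probability
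$$\prod_i p_\theta(h_i).\tag{2.1}$$
Write $\mathbb P_\theta$ for the joint law of the seed and the leaf. The minimax risks are
$$R_{\rm ad}(B,\delta)=\inf\Big\{\varepsilon:\text{ some procedure has }\sup_\theta\mathbb P_\theta\big(|\hat T-T(\theta)|>\varepsilon\big)\le\delta\Big\},$$
$$S_{\rm ad}(B)=\inf_{\text{procedures}}\ \sup_\theta\big(\mathbb E_\theta(\hat T-T(\theta))^2\big)^{1/2}.$$

*Remark 2.1.* If $\mathcal H$ is countable and $T$ is bounded, compactness and continuity can always be arranged. Replace $\Theta$ by the closure of $\{(p_\theta,T(\theta))\}$ in the metrizable space $[0,1]^{\mathcal H}\times\mathbb R$. By (2.1) and Fatou's lemma, the failure probability and the squared error of any procedure are lower semicontinuous there. Their suprema are therefore unchanged.

## 3 Method

### 3.1 The Cost-Tilted Modulus

A *plan* $\sigma$ is a finite deterministic decision tree for one fresh item that makes at least one query. Let $L(\sigma)\subset\mathcal H$ be its set of leaves. For $\lambda>0$, define
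$$\rho_\lambda(\sigma;\theta,\theta')=\sum_{h\in L(\sigma)}e^{\lambda c(h)}\sqrt{p_\theta(h)\,p_{\theta'}(h)}.$$
Informative answers decrease this quantity, and spending increases it.

**Definition 3.1.** Let
$$\mathcal C_\lambda=\{(\theta,\theta'):\rho_\lambda(\sigma;\theta,\theta')\ge1\text{ for every plan }\sigma\},\qquad \omega(\lambda)=\max_{(\theta,\theta')\in\mathcal C_\lambda}\{T(\theta)-T(\theta')\}.$$

The function $\rho_\lambda(\sigma;\cdot,\cdot)$ is continuous and concave. Hence $\mathcal C_\lambda$ is compact and convex, and it contains the diagonal. It can also be described by local inequalities.

**Proposition 3.1.** A pair $(\theta,\theta')$ belongs to $\mathcal C_\lambda$ if and only if some $u:\mathcal H\to[0,\infty)$ satisfies, for all $h$ and all $a\in\mathcal A(h)$,
$$u(\emptyset)=1,\qquad u(h)\le e^{\lambda c(h)}\sqrt{p_\theta(h)p_{\theta'}(h)},\qquad u(h)\le\sum_yu(hay).\tag{3.1}$$

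When $\mathcal H$ is finite and $\Theta$ is a polytope, $\omega(\lambda)$ is therefore the value of a second-order cone program with one cone per history.

**Proposition 3.2.** For $0<\lambda'\le\lambda$,
$$\omega(\lambda')\le\omega(\lambda)\le\frac{e^{\lambda\bar c}-1}{e^{\lambda'\bar c}-1}\,\omega(\lambda').$$
In particular, $\omega$ is continuous on $(0,\infty)$.

### 3.2 Algorithm

A *policy* $\pi$ is a finitely supported distribution over plans. Applying it to an item produces a *record* $O=(\sigma,h)$ with probability $\pi(\sigma)p_\theta(h)$ and cost $c(O)=c(h)$. A *score* is a real function of the record.

**Proposition 3.3.** Let $\lambda>0$ and $\varepsilon>\omega(\lambda)/2$. There are a policy $\pi$, a score $\varphi$ and a number $\tau>0$ such that, for every $\theta\in\Theta$ and both signs,
$$\mathbb E_\theta\exp\Big\{\frac{\pm(\varphi(O)-T(\theta))-\varepsilon}{\tau}+\lambda c(O)\Big\}\le1.\tag{3.2}$$

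The policy and score are chosen before any data are seen. They are then used as follows.

> **Algorithm 1: Itemwise Averaging**
>
> **Input:** a budget $B\ge\bar c$, a policy $\pi$ and a score $\varphi$.
>
> **Step 1:** While the total spent is at most $B-\bar c$, apply $\pi$ independently to a fresh item.
>
> **Step 2:** If the records are $O_1,\dots,O_N$, return $\hat T=N^{-1}\sum_{i=1}^N\varphi(O_i)$.

Let $R_{\rm it}(B,\delta)$ and $S_{\rm it}(B)$ be the minimax risks restricted to procedures of this form.

*Remark 3.1.* Algorithm 1 never exceeds its budget and never revisits an item. The queries to an item depend only on that item's answers. The only link between items is the running total that ends the loop. If all records have the same cost, $N$ is deterministic.

## 4 Theoretical Analysis

Assumption 2.1 is in force throughout. For $0<\delta<1/2$, put
$$\ell_\delta=\frac12\log\frac1{4\delta(1-\delta)},\qquad \kappa_\delta=\frac{\log(2/\delta)}{\ell_\delta}.$$
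Then $\kappa_{0.05}<4.5$, $\kappa_{0.01}<3.3$, and $\kappa_\delta\to2$ as $\delta\to0$.

### 4.1 A Limit on All Adaptive Procedures

The set $\mathcal C_\lambda$ is defined by experiments on one item. Our first theorem shows that it controls every experiment on many items.

**Theorem 4.1 (Tensorization).** If $(\theta,\theta')\in\mathcal C_\lambda$, then every fully adaptive procedure with budget $B$ satisfies
$$\mathrm{Aff}(\mathbb P_\theta,\mathbb P_{\theta'})\ge e^{-\lambda B}.$$

*Remark 4.1.* A bound on the information in each separate query would not suffice. A query may be highly informative only after costly preparation of its item. The function $u$ in (3.1) accounts for the value of such preparation, and its product over items is the potential used in the proof.

### 4.2 Optimality of Itemwise Averaging

**Theorem 4.2 (Minimax error).** For $0<\delta<1/2$ and $B>\bar c$,
$$\frac12\,\omega\Big(\frac{\ell_\delta}{B}\Big)\le R_{\rm ad}(B,\delta)\le R_{\rm it}(B,\delta)\le\frac12\,\omega\Big(\frac{\log(2/\delta)}{B-\bar c}\Big).$$
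The first inequality holds for every $B>0$.

Comparing the two ends removes the modulus from the statement.

**Corollary 4.1 (Value of adaptivity).** For every $B>0$,
$$R_{\rm it}(\kappa_\delta B+\bar c,\ \delta)\le R_{\rm ad}(B,\delta).$$
At equal budgets $B>\bar c$,
$$R_{\rm it}(B,\delta)\le\kappa_\delta\,\frac{B}{B-\bar c}\,\Big(\frac2\delta\Big)^{\bar c/(B-\bar c)}R_{\rm ad}(B,\delta).$$

*Remark 4.2.* If the model has no natural cap on the cost of an item, take $\bar c=B$. Budget $(\kappa_\delta+1)B$ then suffices.

The same modulus determines squared error.

**Theorem 4.3 (Squared error).** If $B\ge6\bar c$, then
$$\tfrac16\,\omega(1/B)\le S_{\rm ad}(B)\le S_{\rm it}(B)\le6\,\omega(1/B).$$

There is also a version for testing.

**Corollary 4.2 (Convex hypotheses).** Let $\Theta_0,\Theta_1\subset\Theta$ be nonempty, compact and convex. Suppose a fully adaptive test with budget $B$ distinguishes them with both error probabilities at most $\delta\in(0,1/2)$. Then so does the sign of the output of Algorithm 1, for some policy and score, with budget $\kappa_\delta B+\bar c$.

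### 4.3 Sharpness

In the next theorem every item accepts exactly one query, of cost $1$. A *nonadaptive* procedure chooses all its queries in advance, possibly at random, and may use any estimator. Let $R_{\rm na}$ be the minimax risk of such procedures. In this setting they include Algorithm 1, so $R_{\rm na}\le R_{\rm it}$.

**Theorem 4.4 (The constant is two).** For every $k\in(0,2)$ there are a model satisfying Assumption 2.1, a number $\varepsilon<1/2$ and a sequence $\delta_B\to0$ such that, for all large integers $B$,
$$R_{\rm ad}(B,\delta_B)\le\varepsilon<\tfrac12\le R_{\rm na}(kB,\delta_B).$$
The model has four item types and three binary queries.

*Remark 4.3.* Without convexity the gap is unbounded. Let all items equal an unknown pair $(j,s)\in\{1,\dots,K\}\times\{0,1\}$, with target $s$ and one query per item. Query $0$ reveals $j$. Query $i\ge1$ reveals $s$ if $i=j$, and nothing otherwise. Two adaptive queries find $s$. A nonadaptive design with fewer than $K/2$ queries omits some $j$ with probability above $1/2$. For that $j$ and one value of $s$, it errs by at least $1/2$ with probability above $1/4$.

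## 5 Applications

### 5.1 Repeated and Multi-Tier Annotation

Let each item have a hidden state $Z\sim\theta$. Suppose there are finitely many annotators, each with a price and a known response law given $Z$, and that each may be consulted repeatedly. By Remark 2.1, our results apply to every convex class of laws and to $\mathbb E_\theta\,t(Z)$ for every bounded measurable $t$.

For Bernoulli labels with hidden bias $Z$, the targets include the fraction of positive items $\mathbb P(Z>1/2)$, the Bayes error $\mathbb E\min\{Z,1-Z\}$ and the pass rate $\mathbb E[1-(1-Z)^k]$. In each case, one fixed randomized stopping rule per item is optimal up to a universal factor in the budget.

A finite pool can be handled as well. Suppose there are $n$ items, nonnegative prices $c_0(h)$ and a price budget $B_0>0$. Set $c(h)=1+nc_0(h)/B_0$ for $h\ne\emptyset$. Any procedure respecting both limits has budget $2n$, and we may take $\bar c=n+1$. By Corollary 4.1, itemwise averaging matches it with at most $2\kappa_\delta+2$ times as much of each resource.

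### 5.2 Local Privacy and Communication Constraints

Let $n$ users hold independent draws from $\theta$. Here $\Theta$ is a closed convex set of laws on a finite alphabet of any size, and $T$ is affine.

A *fully interactive protocol* repeatedly selects a user and a channel with finitely many outputs, and the user publishes the output of that channel on their datum. The selections may depend on a public seed and on all earlier messages. For each seed the protocol is finite. It is *$\alpha$-locally private* if, for each seed, changing one user's datum changes the probability of any transcript by a factor of at most $e^\alpha$.

**Corollary 5.1.** Fix any $\alpha>0$ and $0<\delta<1/2$.

1. Suppose a fully interactive $\alpha$-locally private protocol with $n$ users estimates $T$ within $\varepsilon$ with probability at least $1-\delta$ for all $\theta$. For every $\varepsilon'>\varepsilon$, there is a one-round protocol with $\lfloor\kappa_\delta n\rfloor+1$ users that estimates $T$ within $\varepsilon'$ with the same confidence. All its users apply the same $\alpha$-private channel, and the analyst averages a score.
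2. For $n\ge6$, the fully interactive minimax root mean squared error is within a factor $6$ of
$$\max\big\{T(\theta)-T(\theta'):\ \mathrm{Aff}(Q\theta,Q\theta')\ge e^{-1/n}\text{ for every finite-output $\alpha$-private channel }Q\big\}.$$

Both statements also hold for blackboard protocols in which each user writes at most $b$ bits in total. In that case the channels have at most $2^b$ outputs, and the one-round protocol selects them using public randomness.

## 6 Conclusion and Discussion

For linear functionals over convex models, the minimax problem over all adaptive experiments reduces, up to universal constants, to a convex problem about one item. At high confidence, the largest saving that adaptivity across items can offer is a factor of two.

The results have three limits. They concern worst-case risk under a hard budget, so a pilot study may still help greatly at a favorable parameter. The cone program is as large as the history tree, which can be exponential in a short description of the queries. Finally, we prove that $\kappa_\delta$ is sharp only as $\delta\to0$. The exact constant at a fixed confidence level, and the corresponding gap for vector-valued targets, are left open.

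## References

- Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* 68.
- Ben-David, S. and Blais, E. (2020). A new minimax theorem for randomized algorithms. *FOCS*.
- Chen, F., Foster, D. J., Han, Y., Qian, J., Rakhlin, A. and Xu, Y. (2024). Assouad, Fano, and Le Cam with interaction. *NeurIPS*.
- Denardo, E. V., Park, H. and Rothblum, U. G. (2007). Risk-sensitive and risk-neutral multiarmed bandits. *Math. Oper. Res.* 32.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- Duchi, J. and Rogers, R. (2019). Lower bounds for locally private estimation via communication complexity. *COLT*.
- Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *J. R. Stat. Soc. B* 41.
- Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Stat.* 9.
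- Hayashi, M. (2009). Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Trans. Inf. Theory* 55.
- Joseph, M., Mao, J., Neel, S. and Roth, A. (2019). The role of interactivity in local differential privacy. *FOCS*.
- Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* 37.
- Juditsky, A. and Nemirovski, A. (2020). *Statistical Inference via Convex Optimization*. Princeton University Press.
- Kazemi, H., Pensia, A. and Jog, V. (2025). The sample complexity of distributed simple binary hypothesis testing under information constraints. *COLT*.
- Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*.
- Luenberger, D. G. (1969). *Optimization by Vector Space Methods*. Wiley.
- Novak, E. (1996). On the power of adaption. *J. Complexity* 12.
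- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Rohde, A. and Steinberger, L. (2020). Geometrizing rates of convergence under local differential privacy constraints. *Ann. Statist.* 48.
- Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.
- Tao, S. (2026). The minimax value of outcome feedback in budget-constrained adaptive sampling. arXiv:2611.28252.
- Wang, Y., Baharav, T. Z., Han, Y., Jiao, J. and Tse, D. (2022). Beyond the best: Distribution functional estimation in infinite-armed bandits. *NeurIPS*.

# Supplementary Appendix

Appendix A states the tools. Appendix B proves the results of Section 3, and Appendix C proves those of Sections 4 and 5. Appendix D continues the discussion of earlier work.

## A Auxiliary Lemmas

**Lemma A.1 (Sion, 1958).** Let $X$ and $Y$ be nonempty convex subsets of topological vector spaces, with $X$ compact. Let $F:X\times Y\to\mathbb R$ be continuous and concave in $x$, and continuous and convex in $y$. Then $\inf_y\sup_xF=\sup_x\inf_yF$.

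**Lemma A.2 (Lagrange multipliers; Luenberger, 1969, Section 8.3).** Let $f$ and $g$ be real concave functions on a convex set $X$, with $g(x_0)>0$ for some $x_0$. If $f\le v$ on $\{g\ge0\}$, then there is $\mu\ge0$ such that $f+\mu g\le v$ on $X$.

**Lemma A.3 (Chernoff bound).** Let $X$ be a sum of independent random variables in $[0,M]$. If $\mathbb EX\le\mu\le v$ and $v>0$, then $\mathbb P(X\ge v)\le(e\mu/v)^{v/M}$.

**Lemma A.4.** Let $\xi$ be a score with $\mathbb E_\theta e^{\xi(O)+\lambda c(O)}\le1$. In Algorithm 1, for every real $w$,
$$\mathbb P_\theta\Big(\sum_{i\le N}\xi(O_i)\ge w\Big)\le e^{-w-\lambda(B-\bar c)}.$$

*Proof.* Extend the records to an infinite i.i.d. sequence. The process
$$M_n=\exp\Big\{\sum_{i\le n}\big(\xi(O_i)+\lambda c(O_i)\big)\Big\}$$
is a supermartingale with $M_0=1$. Each record costs at least $1$, so the stopping time $N$ is bounded and $\mathbb E_\theta M_N\le1$. At time $N$ the total cost exceeds $B-\bar c$. Markov's inequality gives the claim. ∎

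## B Proofs for the Modulus and the Design

### B.1 Proof of Proposition 3.1

Write $g(h)=e^{\lambda c(h)}\sqrt{p_\theta(h)p_{\theta'}(h)}$. If $u$ satisfies (3.1), expanding along any plan $\sigma$ gives
$$1=u(\emptyset)\le\sum_{h\in L(\sigma)}u(h)\le\sum_{h\in L(\sigma)}g(h)=\rho_\lambda(\sigma;\theta,\theta').$$

Conversely, let $(\theta,\theta')\in\mathcal C_\lambda$. Define $u(h)$ as the infimum, over finite decision trees rooted at $h$, of the sum of $g$ over the leaves. The tree that stops immediately is allowed, so $u(h)\le g(h)$. Asking $a$ and then following a nearly optimal tree after each of its finitely many answers shows that $u(h)\le\sum_yu(hay)$. At the root, stopping gives $g(\emptyset)=1$, while every plan gives at least $1$. Hence $u(\emptyset)=1$. ∎

### B.2 Proof of Proposition 3.2

The first inequality holds because $\mathcal C_{\lambda'}\subset\mathcal C_\lambda$. For the second, set $t=(e^{\lambda'\bar c}-1)/(e^{\lambda\bar c}-1)\in(0,1]$. The map $x\mapsto(1+x)^{\lambda'/\lambda}-1$ is concave and vanishes at $0$. Therefore
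$$e^{\lambda'c}-1\ge t\,(e^{\lambda c}-1)\qquad\text{for }0\le c\le\bar c.$$

Take $(\theta,\theta')\in\mathcal C_\lambda$ and let $m=(\theta+\theta')/2$. Put $\theta_t=(1-t)m+t\theta$ and $\theta'_t=(1-t)m+t\theta'$. Write $r=\sqrt{p_\theta p_{\theta'}}$ and $r_t=\sqrt{p_{\theta_t}p_{\theta'_t}}$. Concavity and the inequality $p_m\ge r$ give
$$r_t\ge(1-t)p_m+tr\ge r.$$
Summing over the leaves of any plan $\sigma$,
$$\begin{aligned}\rho_{\lambda'}(\sigma;\theta_t,\theta'_t)&=\sum r_t+\sum r_t\,(e^{\lambda'c}-1)\\&\ge1-t+t\sum r+t\sum r\,(e^{\lambda c}-1)\\&=1-t+t\,\rho_\lambda(\sigma;\theta,\theta')\ \ge\ 1.\end{aligned}$$
Thus $(\theta_t,\theta'_t)\in\mathcal C_{\lambda'}$. Its target gap is $t\{T(\theta)-T(\theta')\}$, so $\omega(\lambda')\ge t\,\omega(\lambda)$. ∎

### B.3 Proof of Proposition 3.3

For a policy $\pi$, write $\rho_\lambda(\pi;\cdot)=\sum_\sigma\pi(\sigma)\rho_\lambda(\sigma;\cdot)$. We first show that one policy can serve a whole convex set of pairs.

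**Lemma B.1.** Let $D\subset\Theta\times\Theta$ be compact, convex and disjoint from $\mathcal C_\lambda$. Some policy $\pi$ has $\rho_\lambda(\pi;\cdot)<1$ on $D$.

*Proof.* Assume $D$ is nonempty, since otherwise any policy works. The open sets $\{\rho_\lambda(\sigma;\cdot)<1\}$ cover $D$. Choose a finite subcover, given by $\sigma_1,\dots,\sigma_m$. By Lemma A.1, with $\pi$ ranging over distributions on these plans,
$$\inf_\pi\max_{z\in D}\rho_\lambda(\pi;z)=\max_{z\in D}\min_{j\le m}\rho_\lambda(\sigma_j;z)<1.\qquad∎$$

The next lemma is a cost-weighted form of the construction in Juditsky and Nemirovski (2009) and Goldenshluger, Juditsky and Nemirovski (2015).

**Lemma B.2.** Fix a policy $\pi$, nonempty compact convex sets $\Theta_0,\Theta_1\subset\Theta$, a continuous affine function $G$ on $\Theta$, and $b\in\mathbb R$. Suppose
$$\sup_{\theta\in\Theta_1,\ \theta'\in\Theta_0}\big\{2\log\rho_\lambda(\pi;\theta,\theta')+G(\theta)-G(\theta')\big\}<2b.$$
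Then some score $f$ satisfies
$$\mathbb E_\theta e^{-f+G(\theta)+\lambda c}\le e^b\quad(\theta\in\Theta_1),\qquad \mathbb E_\theta e^{f-G(\theta)+\lambda c}\le e^b\quad(\theta\in\Theta_0).$$

*Proof.* There are finitely many records $o=(\sigma,h)$. Put $m_\theta(o)=\pi(\sigma)p_\theta(h)e^{\lambda c(h)}$, so that $\rho_\lambda(\pi;\theta,\theta')=\sum_o\sqrt{m_\theta(o)m_{\theta'}(o)}$. Define
$$F(\theta,\theta';f)=\Big[\log\sum_om_\theta(o)e^{-f(o)}+G(\theta)\Big]+\Big[\log\sum_om_{\theta'}(o)e^{f(o)}-G(\theta')\Big].$$
This function is finite and continuous. It is concave in $(\theta,\theta')$ and convex in $f$.

For a fixed pair and $s>0$, take $e^{2f}=(m_\theta+s)/(m_{\theta'}+s)$. Both sums are then at most $\sum_o\sqrt{(m_\theta+s)(m_{\theta'}+s)}$. Letting $s\downarrow0$ gives
$$\inf_fF\le2\log\rho_\lambda(\pi;\theta,\theta')+G(\theta)-G(\theta').$$

By Lemma A.1, some $f$ has $\max_{\Theta_1\times\Theta_0}F<2b$. This maximum is the sum of the maxima of the two brackets. Adding a constant to $f$ lowers the first bracket and raises the second by the same amount. We can therefore make both maxima at most $b$. ∎

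*Proof of Proposition 3.3.* **Step 1: the policy.** Choose $\varepsilon_1$ with $\omega(\lambda)/2<\varepsilon_1<\varepsilon$. The set
$$D=\{(\theta,\theta'):T(\theta)-T(\theta')\ge2\varepsilon_1\}$$
is compact, convex and disjoint from $\mathcal C_\lambda$. Take $\pi$ from Lemma B.1 and abbreviate $\rho=\rho_\lambda(\pi;\cdot)$. Then $T(\theta)-T(\theta')\le2\varepsilon_1$ wherever $\rho\ge1$.

**Step 2: the scale.** The function $2\log\rho$ is concave on the convex set $\{\rho>0\}$. It is at least $2\lambda>0$ on the diagonal, because each record costs at least $1$. Lemma A.2 gives $\mu\ge0$ such that
$$T(\theta)-T(\theta')+2\mu\log\rho(\theta,\theta')\le2\varepsilon_1\qquad\text{on }\{\rho>0\}.$$
By Cauchy–Schwarz, $\log\rho\le\lambda\bar c$. Choose $\tau>\mu$ with $(\tau-\mu)\lambda\bar c<\varepsilon-\varepsilon_1$. With the convention $\log0=-\infty$,
$$\sup_{\theta,\theta'}\big\{T(\theta)-T(\theta')+2\tau\log\rho(\theta,\theta')\big\}<2\varepsilon.$$

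**Step 3: the score.** Apply Lemma B.2 with $\Theta_0=\Theta_1=\Theta$, $G=T/\tau$ and $b=\varepsilon/\tau$. The score $\varphi=\tau f$ satisfies (3.2). ∎

## C Proofs for the Minimax Results

### C.1 Proof of Theorem 4.1

Take $u$ from Proposition 3.1 and fix the seed. For a node $v$ of the procedure with item histories $(h_i)$, set
$$\Phi(v)=\prod_iu(h_i).$$
Untouched items contribute the factor $1$, so $\Phi(\text{root})=1$.

Suppose the procedure asks query $a$ of item $j$ at $v$. Only the history of item $j$ changes, so (3.1) gives
$$\sum_{v'\text{ child of }v}\Phi(v')=\Big(\sum_yu(h_jay)\Big)\prod_{i\ne j}u(h_i)\ge\Phi(v).$$
The tree is finite, and hence $\sum_{v\text{ leaf}}\Phi(v)\ge1$.

At a leaf, (3.1), (2.1) and the budget constraint give
$$\Phi(v)\le e^{\lambda\sum_ic(h_i)}\prod_i\sqrt{p_\theta(h_i)p_{\theta'}(h_i)}\le e^{\lambda B}\sqrt{\mathbb P_\theta(v\mid\text{seed})\,\mathbb P_{\theta'}(v\mid\text{seed})}.$$
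Sum over the leaves. The seed has the same law under both parameters, so averaging over it proves the theorem. ∎

### C.2 Proof of Theorem 4.2

**Lower bound.** Let $0<\lambda<\ell_\delta/B$, and let $(\theta,\theta')\in\mathcal C_\lambda$ attain $\omega(\lambda)$. Suppose a procedure achieves an error $\varepsilon<\omega(\lambda)/2$ at confidence $1-\delta$. Let $E$ be the event that $\hat T\ge(T(\theta)+T(\theta'))/2$. Then $x=\mathbb P_\theta(E^c)$ and $y=\mathbb P_{\theta'}(E)$ are both at most $\delta$. Applying Cauchy–Schwarz on $E$ and on $E^c$,
$$\mathrm{Aff}(\mathbb P_\theta,\mathbb P_{\theta'})\le\sqrt{(1-x)y}+\sqrt{x(1-y)}\le2\sqrt{\delta(1-\delta)}=e^{-\ell_\delta}.$$
The second inequality holds because the middle expression equals $\sin(\arcsin\sqrt x+\arcsin\sqrt y)$ and $\delta<1/2$. This contradicts Theorem 4.1.

Hence $R_{\rm ad}(B,\delta)\ge\omega(\lambda)/2$. Let $\lambda\uparrow\ell_\delta/B$ and use the continuity of $\omega$.

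**Upper bound.** Algorithm 1 is a procedure with budget $B$, so $R_{\rm ad}\le R_{\rm it}$. Let $\lambda=\log(2/\delta)/(B-\bar c)$ and $\varepsilon>\omega(\lambda)/2$, and take $\pi,\varphi,\tau$ from Proposition 3.3. Apply Lemma A.4 with $w=0$ to each of the scores $\{\pm(\varphi-T(\theta))-\varepsilon\}/\tau$. This gives
$$\mathbb P_\theta\big(|\hat T-T(\theta)|>\varepsilon\big)\le2e^{-\lambda(B-\bar c)}=\delta.\qquad∎$$

### C.3 Proof of Corollary 4.1

At budget $\kappa_\delta B+\bar c$, the upper bound of Theorem 4.2 equals $\omega(\ell_\delta/B)/2$. This is the lower bound at budget $B$, which proves the first claim.

For the second claim, use Proposition 3.2 with $\lambda=\log(2/\delta)/(B-\bar c)$ and $\lambda'=\ell_\delta/B$, together with
$$\frac{e^{\lambda\bar c}-1}{e^{\lambda'\bar c}-1}\le\frac{\lambda}{\lambda'}\,e^{\lambda\bar c}.\qquad∎$$

### C.4 Proof of Theorem 4.3

Set $\lambda=1/B$.

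**Lower bound.** Let $(\theta,\theta')\in\mathcal C_\lambda$ attain $\Delta=\omega(\lambda)$. Let $P$ and $Q$ be densities of $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ with respect to a common measure. Minimizing pointwise over $\hat T$ and then using Cauchy–Schwarz,
$$\int\big[(\hat T-T(\theta))^2P+(\hat T-T(\theta'))^2Q\big]\ge\Delta^2\int\frac{PQ}{P+Q}\ge\frac{\Delta^2}{2}\Big(\int\sqrt{PQ}\Big)^2.$$
By Theorem 4.1, the right side is at least $\Delta^2/(2e^2)$. Thus $S_{\rm ad}(B)\ge\Delta/(2e)\ge\Delta/6$.

**Upper bound.** Let $\varepsilon>\omega(\lambda)/2$ and take $\pi,\varphi,\tau$ from Proposition 3.3. Fix $\theta$ and put
$$\beta=\frac\varepsilon\tau,\qquad Z_i=\frac{\varphi(O_i)-T(\theta)}{\tau},\qquad W=\Big(\Big|\sum_{i\le N}Z_i\Big|-N\beta\Big)_+.$$
Then
$$|\hat T-T(\theta)|\le\varepsilon\Big(1+\frac W{N\beta}\Big).$$
For $w\ge0$, Lemma A.4 gives $\mathbb P_\theta(W>w)\le2e^{-5/6}e^{-w}\le e^{-w}$. Hence $\mathbb E_\theta W^4\le24$.

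It remains to show that $N\beta$ is rarely small. Apply Jensen's inequality to both versions of (3.2) and add the results. This yields $\mathbb E_\theta c(O)\le\beta B$.

Let $a=6e/5$ and $0<x\le1/a$. If $N\beta\le x$, then the first $\lfloor x/\beta\rfloor$ records of the infinite sequence cost more than $v=B-\bar c$. Their expected cost is at most $xB$, while $v\ge5B/6$ and $v/\bar c\ge5$. Lemma A.3 gives
$$\mathbb P_\theta(N\beta\le x)\le(ax)^5.$$
Consequently,
$$\mathbb E_\theta(N\beta)^{-4}\le a^4+\int_a^\infty4t^3(a/t)^5\,dt=5a^4.$$
By Cauchy–Schwarz, $\|W/(N\beta)\|_2\le120^{1/4}a<11$. The root mean squared error is therefore at most $12\varepsilon$. Let $\varepsilon\downarrow\omega(\lambda)/2$. ∎

### C.5 Proof of Corollary 4.2

As in Section C.2, the test forces $\mathrm{Aff}(\mathbb P_\theta,\mathbb P_{\theta'})\le e^{-\ell_\delta}$ on $\Theta_1\times\Theta_0$. Put $\lambda=\log(1/\delta)/(\kappa_\delta B)$, which is smaller than $\ell_\delta/B$. By Theorem 4.1, $\Theta_1\times\Theta_0$ is disjoint from $\mathcal C_\lambda$.

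Lemma B.1 gives a policy whose tilted affinity is below $1$ on this compact set, and hence bounded away from $1$. Lemma B.2 with $G=0$ and $b=0$ then gives a score $f$. Run Algorithm 1 with budget $\kappa_\delta B+\bar c$, and choose $\Theta_1$ when the average of $f$ is nonnegative. By Lemma A.4, each error probability is at most $e^{-\lambda\kappa_\delta B}=\delta$. ∎

### C.6 Proof of Theorem 4.4

**The model.** Fix a small $\gamma>0$ and set
$$\eta=\gamma^3,\qquad\zeta=\gamma e^{-1-1/\gamma},\qquad\varepsilon=\frac{1-\zeta}2.$$
An item is a pair $(J,S)\in\{0,1\}^2$. The set $\Theta$ consists of all laws of this pair, and $T(\theta)=\theta(S=1)$. Each item accepts one of three queries, at cost $1$:

- The *type query* reveals $J$.
- For $j\in\{0,1\}$, query $a_j$ raises an alarm with probability $\eta$ if $(J,S)=(j,j)$. Otherwise it raises no alarm.

**An adaptive procedure.** Make $\lceil\gamma B\rceil$ type queries, and let $j$ be a most frequent answer. Spend the remaining $m=B-\lceil\gamma B\rceil$ queries on $a_j$, and let $X$ be the number of alarms. Choose $s=j$ if $X\ge\gamma\eta m$, and $s=1-j$ otherwise. Report $1-\varepsilon$ if $s=1$, and $\varepsilon$ if $s=0$.

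The error exceeds $\varepsilon$ only if $\theta(S=s)<\zeta$. By Hoeffding's inequality, $\theta(J=j)\ge1/2-\gamma$ except with probability $e^{-2\eta B}$. Condition on such a $j$. There are two ways to fail.

- If $\theta(S=j)<\zeta$, the alarm rate is below $\zeta\eta$. Lemma A.3 gives
$$\mathbb P(X\ge\gamma\eta m)\le(e\zeta/\gamma)^{\gamma\eta m}=e^{-\eta m}.$$
- If $\theta(S=1-j)<\zeta$, the alarm rate is at least $(1/2-2\gamma)\eta$. Markov's inequality gives
$$\mathbb P(X<\gamma\eta m)\le\gamma^{-\gamma\eta m}\,\mathbb E\gamma^X\le e^{-b_\gamma\eta m},\qquad b_\gamma=(1-\gamma)\big(\tfrac12-2\gamma\big)-\gamma\log\tfrac1\gamma.$$

For small $\gamma$ we have $0<b_\gamma\le1/2$. Hence $R_{\rm ad}(B,\delta_B)\le\varepsilon$ with $\delta_B=3e^{-b_\gamma\eta m}$, and
$$\lim_{B\to\infty}\frac1B\log\frac1{\delta_B}=(1-\gamma)b_\gamma\eta.\tag{C.1}$$

**Nonadaptive procedures.** Consider a nonadaptive design with budget $B'$. The numbers of queries of kinds $a_0$ and $a_1$ take some value $(n_0,n_1)$ with probability at least $(B'+1)^{-2}$. Put $w=n_0/(n_0+n_1)$, or $w=1/2$ if both counts vanish. Then
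$$n_0(1-w)=n_1w\le B'/4.$$

For $s\in\{0,1\}$, let $\theta^s$ be the law with $S=s$ surely and $\theta^s(J=1)=w$. Given these counts, the probability of no alarm is $(1-\eta(1-w))^{n_0}$ under $\theta^0$ and $(1-\eta w)^{n_1}$ under $\theta^1$. Both are at least $(1-\eta)^{B'/4}$, since $1-\eta x\ge(1-\eta)^x$ for $x\in[0,1]$.

Condition on these counts and on no alarm. The seed and the answers then have the same law under $\theta^0$ and $\theta^1$. Indeed, the probability of no alarm depends on the seed only through the counts, and the type answers are independent Bernoulli$(w)$ variables under both laws.

The two targets are $0$ and $1$. So under one of the two laws, the estimator errs by at least $1/2$ with probability at least
$$\frac{(1-\eta)^{B'/4}}{2(B'+1)^2}.\tag{C.2}$$

**Comparison.** With $B'=kB$, the quantity (C.2) decays in $B$ at the exponential rate $\frac k4\log\frac1{1-\eta}$. As $\gamma\to0$, this rate divided by $\eta$ tends to $k/4$, while the rate (C.1) divided by $\eta$ tends to $1/2$. Since $k<2$, we can fix $\gamma$ so that (C.1) is the larger rate. For all large $B$, the quantity (C.2) then exceeds $\delta_B$, which gives $R_{\rm na}(kB,\delta_B)\ge1/2$. ∎

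### C.7 Proof of Corollary 5.1

Treat users as items and channels as queries. The first query to a user costs $1$ and later queries are free, so $\bar c=1$. For a history $h=(a_1,y_1,\dots,a_k,y_k)$, set
$$K(h\mid z)=\prod_{l\le k}a_l(y_l\mid z),\qquad p_\theta(h)=\sum_z\theta(z)K(h\mid z).$$
Call $h$ *private* if $K(h\mid z)\le e^\alpha K(h\mid z')$ for all $z,z'$. Allow a channel $a$ at $h$ when every $hay$ is private. Assumption 2.1 holds.

**Private protocols fit the model.** Fix the seed of an $\alpha$-locally private protocol. Given data $z_1,\dots,z_n$, a node has probability $\prod_iK(h_i\mid z_i)$. This is a sum of transcript probabilities, so it obeys the privacy inequality.

Suppose the node is reachable for some data. To check user $i$, fix the other users' data so that their factors are nonzero, and cancel those factors. This shows that $h_i$ is private. At an unreachable child of a reachable node, the new history has $K(\cdot\mid z)=0$ for all $z$, so it is also private. Turn such children into leaves. The protocol is now a fully adaptive procedure with budget $n$. Conversely, the product formula shows that every such procedure is $\alpha$-locally private.

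**Policies need only one round.** A user can draw a plan from $\pi$, execute it alone, and publish the record $(\sigma,h)$. The record has probability $\pi(\sigma)K(h\mid z)$, so this is a single $\alpha$-private channel. With budget $\kappa_\delta n+1$, Algorithm 1 uses exactly $\lfloor\kappa_\delta n\rfloor+1$ users. Part 1 follows from Corollary 4.1.

Every plan defines a finite-output $\alpha$-private channel, and every such channel is a one-query plan. Since all records cost $1$, the maximum in part 2 equals $\omega(1/n)$. Theorem 4.3 proves part 2.

**Communication constraints.** Let the queries be binary channels, with at most $b$ per user and the same costs as above. A plan defines a channel with at most $2^b$ outputs, and any such channel can be implemented one bit at a time. Draw each user's plan with public randomness, so that only the answers need to be sent. Corollary 4.1 and Theorem 4.3 apply as before. ∎

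## D Additional Related Work

**Adaptivity in experiments.** Whether adaptivity helps is a classical question in information-based complexity; see the survey of Novak (1996). Hayashi (2009) showed that it does not improve the error exponents for distinguishing two classical channels. Chen et al. (2024) developed general lower bounds for interactive problems. In those two statistical settings each round gives a fresh observation, whereas our items retain hidden state and can be revisited.

**Minimax choices of design.** Choosing measurements through a convex-concave saddle point appears in Juditsky and Nemirovski (2020). Ben-David and Blais (2020) proved a minimax theorem for Hellinger distance per unit of query cost. Lemma B.1 uses the same kind of exchange. Placing the cost in an exponential weight keeps the objective linear in the policy and concave in the pair of parameters, which is what avoids a loss in constants.

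**Potentials.** The product formula (2.1) is the rectangle property that underlies Hellinger arguments in communication complexity (Bar-Yossef et al., 2004). The function $u$ in Proposition 3.1 is an optimal stopping value of the kind used in index theory (Gittins, 1979), and in particular for bandits with multiplicative rewards (Denardo, Park and Rothblum, 2007).
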